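# Exact tails and a Gibbs law for k-NN mode estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove two results on the sample point that maximizes the k-NN density estimate. (1) Its error obeys matching upper and lower finite sample tail bounds, with no lower restriction on k. (2) For peaks of general shape, it is asymptotically a draw from the density proportional to $f^{\vartheta}$, with an explicit exponent $\vartheta$. At a quadratic mode, the known rate $(\log n/k)^{1/4}$ improves to $(k\log n)^{-1/4}$ over most of its range, and the error is asymptotically Gaussian. Both results rest on a distribution-free comparison inequality for k-NN density estimates.

## 1 Introduction

Let $f_k$ be the k-nearest neighbor (k-NN) estimate of a density $f$ on $\mathbb R^d$, built from $n$ samples. The *k-NN mode* $\hat x$ is the sample point at which $f_k$ is largest. Dasgupta and Kpotufe [1] showed that if $f$ has a single mode $x_0$, with negative definite Hessian, then with probability $1-2\delta$,

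$$\|\hat x-x_0\|\lesssim \sqrt{\log(2/\delta)}\,(\log n/k)^{1/4}. \tag{1}$$

This holds for $k$ from a multiple of $\log n$ up to about $n^{4/(4+d)}$. They obtained the same bound at each salient mode of a multimodal density.

The proof of (1) bounds $|f_k-f|$ uniformly, so it pays for the largest fluctuation of $f_k$. But the largest fluctuations in two competing regions are nearly equal, and only their difference affects $\hat x$. That difference *shrinks* as the number of neighborhoods in the regions grows. We quantify this effect and use it to determine the error of $\hat x$ up to constants, and then its limit law.

Section 2 describes the results and earlier work, and Section 3 fixes notation. The comparison inequality is proved in Section 4 and applied to mode estimation in Section 5.

## 2 Overview of results and related work

### 2.1 Extremes of k-NN density estimates

The estimate $f_k$ goes back to [2]. Its uniform consistency [3] and the uniform finite sample bounds of [1] need $k$ to be large compared with $\log n$.

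The maximum of $f_k$ over the sample also appears in the theory of random geometric graphs, as the radius at which the maximum degree reaches a given value [4, Chapter 6]. Otsuka [5, 6] has recently proved limit laws for this radius and for associated point configurations. These cover uniform densities and densities of prescribed flatness at the maximum, to our knowledge for at most polylogarithmic $k$. This is the closest probabilistic work, and in that range our Corollary 2 is a close relative of it.

We do not compute the tail of the maximum exactly. We compute its logarithmic derivative in the sampling intensity, uniformly in $k$ (Lemma 2). This gives Theorem 1, which bounds the probability that $f_k$ peaks higher on a region of lower density than on a region of higher density. The theorem holds for every density, and its constants depend only on $d$.

### 2.2 Mode estimation

Estimating a mode by the densest window dates to [7, 8, 9]. When $f(x_0)-f(x)\asymp\|x-x_0\|^\beta$, the minimax rate is $n^{-1/(2\beta+d)}$ [10, 11]. Arias-Castro, Qiao and Zheng [11] attain it with histograms, without logarithmic loss, so that rate cannot be improved. Their fixed-bin bound is uninformative for bins much smaller than the optimal ones.

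For k-NN procedures, the best finite sample bounds we know are (1) and its extension to modal sets by Jiang and Kpotufe [12]. The recent guarantees for related estimators in [13, 14] also lose a logarithm.

Theorem 2 determines the tail of $\|\hat x-x_0\|$, up to constants in the exponent, at distances above the k-NN radius. Its lower bound holds at every density in the class. For a quadratic mode and fixed small $\delta$ it gives the following, where $\gamma<4/(4+d)$.

| Range of $k$ | Bound (1) | True order |
|---|---|---|
| $k=o(\log n)$ | none | $k^{-1/2}$ |
| $\log n\lesssim k\le n^{\gamma}$ | $(\log n/k)^{1/4}$ | $(k\log n)^{-1/4}$ |
| $k\asymp n^{4/(4+d)}$ | $(\log n)^{1/4}\,n^{-1/(4+d)}$ | $n^{-1/(4+d)}$ |

Theorem 3 identifies the law of $\hat x$. Up to a displacement of about one k-NN radius, $\hat x$ is a draw from the Gibbs law $f^\vartheta/\int f^\vartheta$. No local expansion of $f$ is assumed, so degenerate modes, tied maxima and modal sets are covered. At a quadratic mode the limit is a centered Gaussian with explicit covariance, for all $1\ll k\ll n^{4/(4+d)}$. We give no limit law for larger $k$.

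Powers of $f$ have appeared before in one dimension. They underlie Grenander's estimators [15], and $f^2$ governs the location of the smallest spacing [16].

Theorem 4 carries the upper bound and the Gaussian limit over to the multiple-mode procedure of [1]. The pruning guarantee of [1] is not changed here.

## 3 Preliminaries

Let $X_1,X_2,\dots$ be i.i.d. from a distribution $\mathcal F$ with density $f$ on $\mathbb R^d$. Let $X_{[n]}=\{X_1,\dots,X_n\}$, $2\le k\le n$, and $h\triangleq(k/n)^{1/d}$. Balls are closed, $v_d$ is the volume of the unit ball, $|A|$ is Lebesgue measure, and $A^{+r}\triangleq\{x:\operatorname{dist}(x,A)\le r\}$. All sets are Borel. Positive constants $c,C$ may change from line to line.

**Definition 1.** *For a locally finite $\Pi\subset\mathbb R^d$, let $r_k(x;\Pi)$ be the least $r$ such that $B(x,r)$ holds at least $k$ points of $\Pi$, counting $x$ if $x\in\Pi$. Let*
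$$R(S;\Pi)\triangleq\inf_{x\in\Pi\cap S}r_k(x;\Pi),\qquad \inf\emptyset=\infty .$$
*We omit $\Pi$ when $\Pi=X_{[n]}$. The k-NN density estimate is $f_k(x)\triangleq k/(nv_dr_k(x)^d)$.*

Adding points to $\Pi$ can only decrease $R(S;\Pi)$. We use this to compare Poisson processes of different intensities, and to compare the sample with Poisson processes, as follows.

Let $N(\cdot)$ be an independent unit rate Poisson counting process. For $0<b\le2$, put $\Pi^\pm=\{X_i:i\le N(ne^{\pm b})\}$. These are Poisson processes with intensities $ne^{\pm b}f$, and the restrictions of the pair $(\Pi^-,\Pi^+)$ to disjoint sets are independent [17]. By Chernoff's bound, except with probability $2e^{-cnb^2}$,

$$\Pi^-\subset X_{[n']}\subset\Pi^+\quad\text{for all } n\le n'\le ne^{b/2}. \tag{2}$$

For $0<\mu\le k$ let $I(\mu)\triangleq k\log(k/\mu)-k+\mu$, so that $\mathbb P(\mathrm{Poi}(\mu)\ge k)\le e^{-I(\mu)}$. The function $u\mapsto I(k-u)$ is convex, increasing and zero at $0$. It is at least $u^2/2k$, and at most $u^2/k$ when $u\le k/2$. Hence

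$$\tfrac12\sqrt{k\min\{k,I(\mu)\}}\le k-\mu\le\sqrt{2k\min\{k,I(\mu)\}},\qquad \log\frac k\mu\le1+\frac{I(\mu)}k. \tag{3}$$

**Lemma 1.** *Let $Y_1,\dots,Y_j$ be i.i.d. with law $P$ on $\mathbb R^d$, and let $\Delta=\sup_B|\#\{i:Y_i\in B\}-jP(B)|$, the supremum being over balls. Then $\mathbb Ee^{\tau\Delta}\le C_1e^{\tau^2j}$ for all $\tau\ge0$, where $C_1=C_1(d)\ge1$.*

*Proof.* Balls form a VC class, so $\mathbb E\Delta\le C\sqrt j$. The bounded differences inequality gives $\mathbb Ee^{\tau(\Delta-\mathbb E\Delta)}\le e^{\tau^2j/8}$. Both facts are in [18, Chapters 2–4]. Finally, $C\tau\sqrt j\le C^2/2+\tau^2j/2$. □

## 4 Comparing k-NN density estimates

In this section, constants depend only on $d$ unless stated otherwise. We begin with constant intensity.

**Definition 2.** *Let $Q_a$ be a cube of side $a\ge1$, and let $\Pi$ be Poisson with intensity $\mu/v_d$ on $\mathbb R^d$. Put $p_a(\mu)\triangleq\mathbb P(R(Q_a;\Pi)\le1)$ and $p\triangleq p_1$.*

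By scaling, $p_a(\mu)$ is also the probability that $R\le r$ on a cube of side $ar$ when the intensity is $\mu/(v_dr^d)$.

**Lemma 2** (Sensitivity to the intensity)**.** *Let $0<\mu\le k$ and $z=(k-\mu)/\sqrt k$.*

*(a) $p_a(\mu)\ge c\,e^{-I(\mu)}/(1+z)$.*

*(b) For $0<\eta\le1/2$ there is $T(d,a,\eta)\ge1$, independent of $k$, such that whenever $z\ge T(d,a,\eta)$,*
$$|\log p_a(\mu)+I(\mu)|\le\eta I(\mu),\qquad \left|\frac{\mu\,p_a'(\mu)}{p_a(\mu)}-(k-\mu)\right|\le\eta(k-\mu).$$

The logarithmic derivative is the expected surplus of points given the event. We show that this surplus is about what is needed to fill one ball.

*Proof.* Write $u=k-\mu$, $\tau=\log(k/\mu)$ and $I=I(\mu)=k\tau-u$. The logarithmic mean dominates the geometric mean, so $\mu\tau^2\le z^2$. Hence $\tau\le2z/\sqrt k$ if $\tau\le1$. If $\tau>1$, then $z>\sqrt k/2$.

(a) Split $\Pi$ into independent parts carrying fractions $1/k$ and $1-1/k$ of the intensity. With probability at least $c\mu/k$, the first part has a point $x\in Q_a$. It then suffices that the second part put at least $k-1$ points in $B(x,1)$. For $k\le j\le2k$,
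$$\mathbb P\big(\mathrm{Poi}(\mu-\mu/k)=j-1\big)\ge\frac{k}{16\mu}\mathbb P(\mathrm{Poi}(\mu)=j)=\frac k{16\mu}e^{-I-\tau(j-k)}\,\mathbb P(\mathrm{Poi}(k)=j).$$
Sum over the integers $j$ with $0\le j-k\le\sqrt k/(2+2z)$. For these $j$ we have $\tau(j-k)\le1$, and $\mathbb P(\mathrm{Poi}(k)=j)\ge c/\sqrt k$ by Stirling's formula. This gives (a).

(b) Let $\Omega=\{R(Q_a;\Pi)\le1\}$, $W=Q_a^{+2}$ and $\kappa=|W|/v_d\ge1$. Let $\bar N=\#(\Pi\cap W)-\kappa\mu$. Given $\#(\Pi\cap W)$, the probability of $\Omega$ does not depend on $\mu$. Differentiating the Poisson weights gives the usual Margulis–Russo type identity
$$\mu\,p_a'(\mu)/p_a(\mu)=\mathbb E[\bar N\mid\Omega].$$

Fix $\sigma\in(0,1)$, and $\gamma\in(0,1)$ with $(1+\gamma)^d-(1-\gamma)^d\le\sigma$. Cover $Q_a$ by finitely many balls $B(y,\gamma)$ with $y\in Q_a$. Then $\Omega\subset\bigcup_y\Omega_y$, where $\Omega_y$ is the event that some $B(x,1)$ with $x\in B(y,\gamma)$ holds at least $k$ points.

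Fix $y$. Divide $W$ into the core $B(y,1-\gamma)$, the shell $B(y,1+\gamma)\setminus B(y,1-\gamma)$, and the rest. Let their counts be $N_1,N_2,N_3$, with means $\mu_1,\mu_2,\mu_3$. Each ball $B(x,1)$ above consists of the core and the same fraction $\phi$ of the shell's volume. Thus $\mu_1+\phi\mu_2=\mu$ and $\mu_2\le\sigma\mu$.

The number of shell points in such a ball is at most $\min\{N_2,\phi N_2+\Delta\}$, with $\Delta$ as in Lemma 1 for the points of the shell. By Markov's inequality,
$$\mathbb P(\Omega_y\mid N_1,N_2,N_3)\le C_1e^{\tau N_1+\tau'N_2-\tau k},\qquad\tau'\triangleq\min\{\tau,\phi\tau+\tau^2\}.$$

We claim that
$$\mu_1(e^\tau-1)+\mu_2(e^{\tau'}-1)\le u+5\sigma z^2.$$
Note that $u=\mu(e^\tau-1)$. If $\tau\le1$, the claim follows from $e^{\tau'}-1\le\phi(e^\tau-1)+5\tau^2$ and $\mu\tau^2\le z^2$. If $\tau>1$, it follows from $\mu_2e^{\tau}\le\sigma k\le4\sigma z^2$.

The Poisson generating function now gives, for $|s|\le1$,
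$$\mathbb E\big[\mathbf 1_{\Omega_y}e^{s(\bar N-u)}\big]\le C_1\exp\big\{-I+(\kappa\mu+u)(e^s-1-s)+5e^s\sigma z^2\big\}.$$
Summing over $y$, with $C'=C'(d,a,\sigma)$,
$$\mathbb E\big[\mathbf 1_{\Omega}e^{s(\bar N-u)}\big]\le C'\exp\{-I+\kappa ks^2+15\sigma z^2\}. \tag{4}$$

Take $s=0$ and use (a) and $z^2\le2I$. This proves the first assertion, for $\sigma$ small and then $T$ large.

For the second, divide (4) by $p_a(\mu)$, use (a), and apply Jensen's inequality conditionally on $\Omega$, with $s=\pm\sqrt\sigma\,u/k$. This yields
$$\left|\frac{\mathbb E[\bar N\mid\Omega]}u-1\right|\le(\kappa+15)\sqrt\sigma+\frac{\log(C'(1+z)/c)}{\sqrt\sigma\,z^2}.$$
Since $\kappa$ does not depend on $\sigma$, we may again take $\sigma$ small and then $T$ large. □

From now on let $T\triangleq T(d,1,1/2)$ and $\mu_*\triangleq k-T\sqrt k$. By (a), $p(k)\ge c$, and $p(\mu_*)\ge c$ whenever $k\ge4T^2$.

**Lemma 3** (From cubes to sets)**.** *Let $\Pi$ be Poisson with intensity function $g$, and let $r,\mu>0$.*

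*(a) If $\mu\le k$ and $g\le\mu/(v_dr^d)$ on $S^{+r}$, then $\mathbb P(R(S;\Pi)\le r)\le C\,\frac{p(\mu)}{\mu}\int_{S^{+r}}g$.*

*(b) If $g\ge\mu/(v_dr^d)$ on $A$, and $A$ contains $M$ cubes of side $3r$ with disjoint interiors, then $\mathbb P(R(A;\Pi\cap A)>r)\le e^{-Mp(\mu)}$.*

*Proof.* (a) Tile $\mathbb R^d$ by cubes $Q$ of side $r$, and let $\mu_Q=\int_{(Q\cap S)^{+r}}g$. Then $\sum_Q\mu_Q\le C\int_{S^{+r}}g$. So it suffices to show that $\mathbb P(R(Q\cap S;\Pi)\le r)\le Cp(\mu)\mu_Q/\mu$.

This probability is at most $p(\mu)$, which settles the case $\mu_Q\ge e^{-4}\mu$. Otherwise it is at most
$$e^{-I(\mu_Q)}\le e^{-I(\mu)}(\mu_Q/\mu)^ke^k\le e^{-I(\mu)}e^{-k}\mu_Q/\mu,$$
and Lemma 2(a) applies, since $z\le\sqrt k$.

(b) On the central subcube of side $r$ of each cube, $R\le r$ with probability at least $p(\mu)$. These events are independent. □

**Theorem 1** (Comparison)**.** *Let $f$ be any density, $\lambda>0$, $0<\epsilon\le1$, and $h_\lambda\triangleq(2k/(n\lambda v_d))^{1/d}$. Let $A$ be a nonempty union of balls of radius $3\sqrt d\,h_\lambda$. Suppose $f\ge\lambda$ on $A$ and $f\le\lambda e^{-\epsilon}$ on $S^{+h_\lambda}$. Put*
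$$m=\frac{n\lambda|A|}k,\qquad\Gamma=\frac{\mathcal F(S^{+h_\lambda})}{\lambda|A|},\qquad\mathcal E=\epsilon\sqrt{k\min\{k,\log m\}}+k\epsilon^2 .$$
*Then*
$$\mathbb P\big(R(S)\le R(A)\big)\le C(1+\Gamma)\,e^{-c\mathcal E}.$$
*The same bound holds for the event that $R(S;X_{[n']})\le R(A;X_{[n']})$ for some $n\le n'\le ne^{\epsilon/8}$.*

The prefactor is a ratio of masses. The number $m$ of neighborhoods in $A$ enters only through the exponent, where it helps.

*Proof.* Note that $6\le m\le n/k$. We may assume $\mathcal E$ exceeds a large constant, and then so does $k\ge\mathcal E/2$. Use (2) with $b=\epsilon/4$. As $n\ge k\log m$, we have $n\epsilon^2\ge\mathcal E/2$, so (2) fails with probability at most $2e^{-c\mathcal E}$.

Let $\lambda'=n\lambda e^{-\epsilon/4}$. The intensity of $\Pi^-$ on $A$ is at least $\lambda'$, and that of $\Pi^+$ on $S^{+h_\lambda}$ is at most $\lambda'e^{-\epsilon/2}$. For $0<\mu\le ke^{\epsilon/4}$, define $r\le h_\lambda$ by $\mu=\lambda'v_dr^d$.

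A maximal disjoint family of the balls forming $A$ has volume at least $3^{-d}|A|$. So $A$ contains at least $c|A|/r^d$ cubes of side $3r$ with disjoint interiors. With $\Phi(\mu)\triangleq mk\,p(\mu)/\mu$, Lemma 3 gives
$$\mathbb P(R(A;\Pi^-)>r)\le e^{-c\Phi(\mu)},\qquad\mathbb P(R(S;\Pi^+)\le r)\le C\Gamma\,\Phi(\mu e^{-\epsilon/2}). \tag{5}$$
If (2) holds and neither event occurs, then $R(A;X_{[n']})\le r<R(S;X_{[n']})$ for all the stated $n'$. It remains to choose $\mu$.

*Case 1: $k\epsilon^2\ge200\log m$.* Then $\mathcal E\le2k\epsilon^2$. Take $\mu=ke^{\epsilon/4}$. At $\mu e^{-\epsilon/2}$ we have $z\ge\epsilon\sqrt k/5\ge T$. So Lemma 2(b) gives
$$\Phi(\mu e^{-\epsilon/2})\le2me^{-k\epsilon^2/100}\le2e^{-k\epsilon^2/200}.$$

We bound the first probability in (5) directly. Take a ball $B(y,2r)\subset A$. On it, $\Pi^-$ contains two independent Poisson processes with intensities $\lambda'(1-e^{-\epsilon/8})$ and $\lambda'e^{-\epsilon/8}$. The first has a point $x\in B(y,r)$, except with probability $e^{-ck\epsilon}$. The second puts $\mathrm{Poi}(ke^{\epsilon/8})$ points in $B(x,r)$. Thus, for this $\mu$ and regardless of the case hypothesis,
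$$\mathbb P(R(A;\Pi^-)>r)\le2e^{-ck\epsilon^2}. \tag{6}$$

*Case 2: $k\epsilon^2<200\log m$.* Then $\mathcal E\le C\log m$. So $m$ is large, $\mathcal E\le\sqrt m$, and $\Phi(\mu_*)\ge cm\ge\mathcal E$. The function $\Phi$ is continuous, and it vanishes at $0+$ because $p(\mu)=O(\mu^k)$. Choose $\mu\le\mu_*$ with $\Phi(\mu)=\mathcal E$.

Then $p(\mu)\le m^{-1/2}$, so $I(\mu)\ge\frac13\log m$ by Lemma 2(b). By (3), $k-\mu\ge c\sqrt{k\min\{k,\log m\}}$. Integrating the derivative bound of Lemma 2(b),
$$\log\frac{p(\mu)}{p(\mu e^{-\epsilon/2})}\ge\frac12\int_0^{\epsilon/2}(k-\mu e^{-s})\,ds\ge c\big((k-\mu)\epsilon+k\epsilon^2\big)\ge c\mathcal E.$$
The two probabilities in (5) are therefore at most $e^{-c\mathcal E}$ and $C\Gamma\mathcal Ee^{-c\mathcal E}$. □

## 5 Mode estimation

Write $f_0=f(x_0)>0$ for the height of the mode under study, and $D(x)\triangleq\log(f_0/f(x))$.

### 5.1 Single mode

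> Return any $\hat x\in\arg\max_{x\in X_{[n]}}f_k(x)$.

Figure 1: The k-NN mode, as in [1]. Ties may be broken by any rule, including a randomized one.

If $\hat x\in S$, then $R(S)\le R(A)$ for every $A$. Theorem 1 therefore gives consistency far below $k=\log n$.

**Corollary 1.** *Let $f$ be continuous at $x_0$, with $\sup_{\|x-x_0\|>t}f(x)<f_0$ for all $t>0$. If $k\to\infty$ and $k/n\to0$, then $\hat x\to x_0$ in probability. If also $k/\log\log n\to\infty$, the convergence is almost sure.*

*Proof.* Fix $t>0$. Pick $\lambda<f_0$ and $\epsilon\in(0,1]$ with $f\le\lambda e^{-\epsilon}$ outside $B(x_0,t/2)$, and a ball $A$ on which $f\ge\lambda$. Let $S=B(x_0,t)^c$. For $k/n$ small, Theorem 1 gives $\mathbb P(\hat x\in S)\le Ce^{-ck}$, with $c,C$ depending on $f$ and $t$.

For each $k$, this bound holds simultaneously over a block $n_j\le n\le n_{j+1}$, where $n_j=\lceil e^{j\epsilon/16}\rceil$ and $j$ is large. Its sum over $k\ge(2/c)\log j$ is $O(j^{-2})$. Apply the Borel–Cantelli lemma. □

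#### 5.1.1 Exact tails

**Assumption 1.** *There are $\beta,r_0,\check C,\hat C>0$ such that $D(x)\le\hat C\|x-x_0\|^\beta$ on $B(x_0,r_0)$, and $D(x)\ge\check C\min\{\|x-x_0\|,r_0\}^\beta$ on $\mathbb R^d$.*

Shrinking $r_0$, we take $\hat Cr_0^\beta\le1$. This is the condition of [11] without compact support. The hypotheses of Theorem 1 of [1] imply it with $\beta=2$. Define
$$L_0\triangleq\log\frac n{k^{1+d/(2\beta)}},\qquad L\triangleq\max\{1,L_0\},\qquad\theta\triangleq\sqrt{k\min\{k,L\}},\qquad\mathcal E(t)\triangleq\theta t^\beta+kt^{2\beta}.$$

**Theorem 2.** *Under Assumption 1 there are $c,C,K>0$, depending only on $d,\beta,r_0,\check C,\hat C,f_0$, such that for all $2\le k\le n$ and $Kh\le t\le r_0/5$,*
$$c\,e^{-C\mathcal E(t)}\le\mathbb P(\|\hat x-x_0\|>t)\le C\,e^{-c\mathcal E(t)}.$$

In particular, let $\ell=\log(2/\delta)$. With probability at least $1-\delta$,
$$\|\hat x-x_0\|\le C\Big(\min\big\{\ell/\theta,\sqrt{\ell/k}\big\}^{1/\beta}+h\Big),$$
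provided the right side is at most $r_0/5$. In the range of $k$ allowed in [1], $h$ is at most a constant times the right side of (1), so this bound implies (1).

If $k\to\infty$ and $k=O(n^{2\beta/(2\beta+d)})$, then $\theta h^\beta\le\sqrt L\,e^{-\beta L_0/d}=O(1)$. The error is then $O_P(\theta^{-1/\beta})$ and is not $o_P(\theta^{-1/\beta})$. For bounded $k$, the lower bound shows that $\hat x$ is inconsistent.

*Proof.* Take $K\ge e$. Let $m_t=nt^d/k\ge K^d$, $\theta_t=\sqrt{k\min\{k,\log m_t\}}$ and $y=kt^{2\beta}$. We have $\log m_t=L_0+\frac d{2\beta}\log y$, and we claim that
$$\theta_t\le\theta+Ckt^\beta,\qquad\text{and}\qquad\theta_tt^\beta+y\ge c\,\mathcal E(t)\ \text{ if }\mathcal E(t)\ge2. \tag{7}$$
The first inequality follows from $\log m_t\le L+Cy$. The second is clear if $y\ge\mathcal E(t)/2$. Otherwise $\sqrt{yL}\ge\theta t^\beta\ge1$, so $\log m_t\ge\max\{1,L_0-C\log L\}\ge cL$ and $\theta_t\ge c\theta$.

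*Upper bound.* Assume $\mathcal E(t)\ge2$. Let $J$ be the largest integer with $2^Jt\le r_0$. Put
$$S_j=\{2^jt<\|x-x_0\|\le2^{j+1}t\}\quad(0\le j<J),\qquad S_J=\{\|x-x_0\|>2^Jt\}.$$
Let $\epsilon_j=\frac12\check C(2^{j-1}t)^\beta\le1$, $\lambda=f_0e^{-\epsilon_0}$ and $A=B(x_0,(\epsilon_0/\hat C)^{1/\beta})$.

The radius of $A$ is a fixed multiple of $t$. So for large $K$, the set $A$ meets the conditions of Theorem 1, $m\asymp m_t$, and $h_\lambda\le t/2$. On $S_j^{+h_\lambda}$ we have $D\ge2\epsilon_j$, hence $f\le\lambda e^{-\epsilon_j}$. Also $\mathcal F(S_j^{+h_\lambda})\le C(2^jt)^d$; for $j=J$ this holds because $2^Jt>r_0/2$. By Theorem 1 and (7),
$$\mathbb P(\|\hat x-x_0\|>t)\le C\sum_{j\ge0}2^{jd}e^{-c2^{j\beta}\mathcal E(t)}\le Ce^{-c\mathcal E(t)}.$$

*Lower bound.* The constants in this part do not depend on $K$. Use (2) with $b=\hat C(5t)^\beta+1/\theta\le2$. Let $A'$ be a ball of radius $t$ centered at distance $4t$ from $x_0$. The intensity of $\Pi^+$ is at most $\lambda'=nf_0e^b$ everywhere, and that of $\Pi^-$ is at least $\lambda'e^{-3b}$ on $A'$.

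For $0<\mu\le k$, define $r$ by $\mu=\lambda'v_dr^d$. For large $K$ we have $r\le t/(3\sqrt d)$. With $\Phi(\mu)=m_tk\,p(\mu)/\mu$, Lemma 3 gives
$$\mathbb P\big(R(B(x_0,t);\Pi^+)>r\big)\ge1-C_2\Phi(\mu),$$
$$\mathbb P\big(R(A';\Pi^-\cap A')\le r\big)\ge1-\exp\Big(-c\,\Phi(\mu)\frac{p(\mu e^{-3b})}{p(\mu)}\Big).$$
These events depend on disjoint regions, so they are independent. Together with (2), they force $\hat x\notin B(x_0,t)$.

Since $m_t\ge K^d$, for large $K$ we can choose $\mu\le k$ with $\Phi(\mu)=1/(2C_2)$, and with $\mu\le\mu_*$ if $k\ge4T^2$. We claim that
$$\log\big(p(\mu)/p(\mu e^{-3b})\big)\le C(1+\mathcal E(t)).$$

Suppose $k<4T^2$. The event defining $p$ is witnessed by $k$ points, and all of them survive thinning at rate $e^{-3b}$ with probability $e^{-3bk}\ge c$. This proves the claim.

Suppose $k\ge4T^2$. By Lemma 2(b) and (3), $\log\Phi(\mu)\le\log m_t+1-I(\mu)/4$. So $I(\mu)\le C\log m_t$ and $k-\mu\le C\theta_t$. By Lemma 2(b), (7) and $\theta^2\ge k$, the logarithm in the claim is at most
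$$\frac32\int_0^{3b}(k-\mu e^{-s})\,ds\le C(b\theta_t+kb^2)\le C(1+\mathcal E(t)).$$

Both events thus occur with probability at least $e^{-C_3(1+\mathcal E(t))}$. Finally,
$$nb^2=\frac n{\theta^2}(\theta b)^2\ge c\,\frac{n/k}{\log(n/k)}\,(1+\mathcal E(t)),\qquad n/k\ge(K/r_0)^d .$$
For large $K$, (2) therefore fails with probability at most $\frac12e^{-C_3(1+\mathcal E(t))}$. □

#### 5.1.2 The limit law

We now let $x_0$ be any global maximizer of $f$, and replace Assumption 1 by conditions that leave the shape of the top level sets free. Let $V(\epsilon)\triangleq|\{D\le\epsilon\}|$, which is finite.

**Assumption 2.** *There are $\beta,C_V>0$ and $\epsilon_*\in(0,1]$ such that, with $\bar D=\min\{D,\epsilon_*\}$:*

*(i) $V(2\epsilon)\le C_VV(\epsilon)$ for $0<\epsilon\le1$.*

*(ii) For each $\eta>0$ there is $C_\eta$ such that $\bar D(y)\le(1+\eta)\bar D(x)+C_\eta\|x-y\|^\beta$ for all $x,y$.*

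Condition (ii) holds if $f$ is $\beta$-Hölder with $\beta\le1$. It holds with $\beta=2$ if $\bar D^{1/2}$ is Lipschitz. This includes every $f$ with Lipschitz gradient, since then $\|\nabla f\|^2\le C(f_0-f)$.

**Definition 3** (Gibbs law)**.** *Let $\Lambda\triangleq\max\{1,\log(nV(k^{-1/2})/k)\}$. Let $\vartheta\in(0,k)$ solve $I(k-\vartheta)=\Lambda$, that is,*
$$-k\log(1-\vartheta/k)-\vartheta=\Lambda. \tag{8}$$
*Let $\pi$ be the distribution with density $f^\vartheta/\int f^\vartheta$.*

By (3), $\vartheta\asymp\sqrt{k\min\{k,\Lambda\}}$. By convexity, changing $\Lambda$ by a factor $1+o(1)$ changes $\vartheta$ by a factor $1+o(1)$.

**Theorem 3.** *Suppose Assumption 2 holds, $k\to\infty$ and $\vartheta h^\beta\to0$. Then for every sequence $\omega_n\to\infty$, one can couple $\hat x$ with $Y\sim\pi$ so that*
$$\mathbb P(\|\hat x-Y\|>\omega_nh)\to0.$$

The condition $\vartheta h^\beta\to0$ holds, for instance, if $k\le n^\gamma$ with $\gamma<2\beta/(2\beta+d)$.

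*Proof.* Constants may depend on $f$. By (ii), $V(\epsilon)\ge c\epsilon^{d/\beta}$ for $\epsilon\le1$. Since $\sqrt k\,h^\beta\to0$, it follows that $\Lambda\to\infty$ and $\vartheta/\sqrt k\to\infty$. Also $\vartheta^2\le2k\Lambda=o(n)$, because $n/k\ge ce^\Lambda$.

By (i) there is $\nu\geq 0$ with $V(u/\vartheta)\le Cu^\nu V(1/\vartheta)$ for $1\le u\le2\vartheta$. As $\vartheta/\sqrt k\le\sqrt{2\Lambda}$,
$$\log(nV(1/\vartheta)/k)=\Lambda+O(\log\Lambda). \tag{9}$$

*Step 1: $\vartheta D(Y)$ and $\vartheta D(\hat x)$ are tight.* Let $Z=\int e^{-\vartheta D}$. The region $\{D>1\}$ contributes at most $e^{1-\vartheta}/f_0=o(V(1/\vartheta))$ to $Z$. For $1\le2^j\le\vartheta$, the layer $\{2^j<\vartheta D\le2^{j+1}\}$ contributes at most $C2^{j\nu}e^{-2^j}V(1/\vartheta)$. Hence $Z\asymp V(1/\vartheta)$ and $\vartheta D(Y)$ is tight.

For $\hat x$, take $\lambda=f_0e^{-3/\vartheta}$ and $A=\{D\le1/\vartheta\}^{+3\sqrt dh_\lambda}$. For large $n$, (ii) gives $\vartheta\bar D(y)\le2\vartheta\bar D(x)+1$ whenever $\|x-y\|\le4\sqrt d\,h_\lambda$. So $f\ge\lambda$ on $A$, and $\log m\ge\Lambda/2$ by (9).

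Let $J$ be the largest integer with $2^{J+3}\le\epsilon_*\vartheta$. Put $S_j=\{2^j<\vartheta D\le2^{j+1}\}$ for $4\le j<J$, and $S_J=\{\vartheta D>2^J\}$. On $S_j^{+h_\lambda}$ we have $\vartheta D\ge3+2^{j-2}$, and also $\vartheta D\le2^{j+3}$ if $j<J$. Thus $\Gamma\le C2^{j\nu}$; for $j=J$ this holds because $V(2^J/\vartheta)\ge c$. Theorem 1 with $\epsilon=2^{j-2}/\vartheta$ gives
$$\mathbb P(\hat x\in S_j)\le C2^{j\nu}e^{-c2^j},$$
and tightness follows.

*Step 2: the critical radius.* Let $a=a_n\to\infty$ so slowly that
$$T(d,a,1/a)\le\frac{\vartheta}{2\sqrt k},\qquad a=o(\min\{\omega_n,\Lambda,\vartheta\}),\qquad\vartheta(ah)^\beta\to0.$$
Define $r(\mu)$ by $\mu=nf_0v_d\,r(\mu)^d$, and let $\Psi(\mu)=Z\,p_a(\mu)/(a\,r(\mu))^d$.

If $\mu\le k$ and $\Lambda/2\le I(\mu)\le2\Lambda$, then $k-\mu\ge\vartheta/2$ by convexity, so Lemma 2(b) applies with $\eta=1/a$. Together with (3) and (9), it gives, uniformly in this range,
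$$\log\Psi(\mu)=\Lambda-I(\mu)+o(\Lambda).$$
By continuity there is $\bar\mu$ with $\Psi(\bar\mu)=1$ and $I(\bar\mu)\sim\Lambda$. Hence $k-\bar\mu\sim\vartheta$. Put $\bar r=r(\bar\mu)=O(h)$.

For bounded $u$ we have $|\bar\mu e^{u/\vartheta}-\bar\mu|=O(k/\vartheta)=o(\vartheta)$. Integrating the derivative in Lemma 2(b) gives, uniformly for bounded $u$,
$$p_a(\bar\mu e^{u/\vartheta})=(1+o(1))\,e^u\,p_a(\bar\mu),\qquad p_a(\bar\mu)=(a\bar r)^d/Z\to0. \tag{10}$$

*Step 3: exponential limits.* Partition $\mathbb R^d$ into cubic tiles of side $(a+3)\bar r$. Fix $s\ge1$, and let $U$ be the union of the tiles meeting $\{\vartheta D\le s\}$. By (ii) and $\vartheta(ah)^\beta\to0$, the oscillation of $\vartheta D$ on $Q^{+2\bar r}$ tends to zero uniformly over tiles $Q\subset U$.

Put $\xi(H)=(R(H)/\bar r)^{d\vartheta}$. We claim that for fixed $w,w'>0$, uniformly over disjoint unions of tiles $H,H'\subset U$,
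$$\mathbb P\big(\xi(H)>w,\ \xi(H')>w'\big)=e^{-w\pi(H)-w'\pi(H')}+o(1). \tag{11}$$
Since $\vartheta^2=o(n)$, we can use (2) with $b=o(1/\vartheta)$ and $nb^2\to\infty$. By monotonicity it suffices to prove (11) with the sample replaced by each $\Pi\in\{\Pi^-,\Pi^+\}$.

Let $Q\subset H$ be a tile with center $x_Q$, and let $\rho=\bar r\,w^{1/(d\vartheta)}$. For tiles of $H'$, use $w'$ in place of $w$. Let $Q^\circ$ be the concentric cube of side $a\rho$. As $a=o(\vartheta)$, the $\rho$-neighborhood of $Q^\circ$ lies inside $Q$. So the events $\{R(Q^\circ;\Pi)\le\rho\}$ are independent across tiles.

On $Q^{+\rho}$, the intensity of $\Pi$ multiplied by $v_d\rho^d$ lies between two constants $\mu^-\le\mu^+$, both of the form
$$\bar\mu\exp\{(\log w-\vartheta D(x_Q)+o(1))/\vartheta\}.$$
By (10),
$$\mathbb P(R(Q^\circ;\Pi)\le\rho)=(1+o(1))\,w\,e^{-\vartheta D(x_Q)}(a\bar r)^d/Z=(1+o(1))\,w\,\pi(Q).$$
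These probabilities tend to zero uniformly and have bounded sum. The probability that none of the events occurs is thus the right side of (11).

The rim $Q\setminus Q^\circ$ is covered by $Ca^{d-1}$ cubes of side $\rho$. Lemma 3(b) gives $p_a(\mu^+)\ge1-\exp(-\lfloor a/3\rfloor^dp(\mu^+))$. Since $p_a(\mu^+)\to0$, we get $p(\mu^+)\le Ca^{-d}p_a(\mu^+)$. Hence $\mathbb P(R(Q\setminus Q^\circ;\Pi)\le\rho)=O(\pi(Q)/a)$. All the rims together contribute $O(1/a)$, which proves (11).

*Step 4: the winning tile.* Given $\varepsilon\in(0,1)$, use Step 1 to choose $s$ so that $\mathbb P(\hat x\notin U)$ and $\pi(U^c)$ are eventually at most $\varepsilon$. Let $H_n$ be any unions of tiles, and put $H=H_n\cap U$ and $H'=U\setminus H_n$.

Consider any subsequence along which $\pi(H)\to q$ and $\pi(H')\to q'$. Then $q+q'\ge1-\varepsilon$. By (11), $(\xi(H),\xi(H'))$ converges in $[0,\infty]^2$ to a pair of independent exponential variables with rates $q,q'$, where rate $0$ means the value $\infty$. As $\hat x\in H$ implies $\xi(H)\le\xi(H')$,
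$$\limsup\big(\mathbb P(\hat x\in H_n)-\pi(H_n)\big)\le\varepsilon+\frac q{q+q'}-q\le2\varepsilon.$$

Since $H_n$ and $\varepsilon$ are arbitrary, the total variation distance between the laws of the tile of $\hat x$ and the tile of $Y$ tends to zero. A maximal coupling puts both points in the same tile with probability tending to one. A tile has diameter $O(ah)=o(\omega_nh)$. □

The hypotheses of Theorem 1 of [1] imply those on $f$ in the next corollary.

**Corollary 2.** *Let $f$ be twice differentiable near $x_0$ with $\nabla^2f(x_0)\prec0$, and let $\sup_{\|x-x_0\|>t}f(x)<f_0$ for all $t>0$. If $k\to\infty$ and $k=o(n^{4/(4+d)})$, then*
$$\sqrt\vartheta\,(\hat x-x_0)\xrightarrow{\mathcal D}\mathcal N\Big(0,\ f(x_0)\big(-\nabla^2f(x_0)\big)^{-1}\Big).$$
*One may take $\Lambda=\log(n/k^{1+d/4})$ in (8). In particular,*
$$\vartheta\sim k\ \text{ if }k/\log n\to0,\qquad\vartheta\sim\sqrt{2k\log(n/k^{1+d/4})}\ \text{ if }k/\log n\to\infty.$$

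*Proof.* Near $x_0$ we have $D\asymp\|x-x_0\|^2$ and $\|\nabla D\|=O(\|x-x_0\|)$. So $\bar D^{1/2}$ is Lipschitz for small $\epsilon_*$, and $V(\epsilon)\asymp\epsilon^{d/2}$ for $\epsilon\le2$. Thus Assumption 2 holds with $\beta=2$, and $\Lambda=L+O(1)$ with $L\to\infty$. Moreover $\vartheta h^2\le C\sqrt L\,e^{-2L/d}\to0$.

Apply Theorem 3 with $\omega_nh\sqrt\vartheta\to0$. The variable $\sqrt\vartheta(Y-x_0)$ is tight by Step 1. Its density is proportional to $\exp(-\vartheta D(x_0+u/\sqrt\vartheta))$, which converges locally uniformly to $\exp(u^\top\nabla^2f(x_0)u/2f_0)$. The asymptotics of $\vartheta$ follow from (8). □

Other shapes are handled in the same way, by applying Laplace's method to $\pi$. If $f$ has finitely many tied maxima of the above kind, $\hat x$ selects each with limiting probability proportional to $\det(-\nabla^2f)^{-1/2}$ at that maximum. If $D(x)=x_1^2+x_2^4$ near a unique, well separated maximum in the plane, then $(\vartheta^{1/2}\hat x_1,\vartheta^{1/4}\hat x_2)$ has limiting density proportional to $e^{-u_1^2-u_2^4}$, provided $k\to\infty$ and $\vartheta h^2\to0$.

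### 5.2 Multiple modes

Fix $\alpha\ge1$. Following [1], let $G(\lambda)$ be the graph on $\{x\in X_{[n]}:f_k(x)\ge\lambda\}$ that joins $x$ and $x'$ when $\|x-x'\|\le\alpha\min\{r_k(x),r_k(x')\}$.

> Start with $\mathcal M_n=\emptyset$. Let $\lambda$ run through the values $f_k(X_i)$ in decreasing order.
>
> - Find the components of $G((1-\zeta)\lambda-\tilde\epsilon)$ that miss $\mathcal M_n$ and contain a point with $f_k\ge\lambda$.
> - From each of them, add a maximizer of $f_k$ to $\mathcal M_n$.
>
> Output $\mathcal M_n$.

Figure 2: The procedure of [1], with slack parameters $\zeta,\tilde\epsilon\ge0$. The choice in [1] is $\zeta=16\log(2/\delta)\sqrt{d\log n/k}$.

Let $x_0$ be a local mode such that, with $\hat Cr_0^\beta\le1$,
$$\check C\|x-x_0\|^\beta\le D(x)\le\hat C\|x-x_0\|^\beta\quad\text{on }B(x_0,2r_0). \tag{12}$$
Nothing is assumed about $f$ elsewhere. Let $\tilde x$ be a point of $\mathcal M_n\cap B(x_0,r_0)$ with the largest value of $f_k$. If there is none, the error counts as infinite.

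**Theorem 4** (Recovery of any mode)**.** *There is $c>0$, depending only on $d,\alpha,f_0$ and the constants in (12), such that the following hold when $k/n,\zeta,\tilde\epsilon\le c$.*

*(a) The upper bound of Theorem 2 holds for $\tilde x$, with constants that also depend on $\alpha$.*

*(b) If $f$ is twice differentiable near $x_0$ with $\nabla^2f(x_0)\prec0$, $k\to\infty$ and $k=o(n^{4/(4+d)})$, then $\tilde x$ has the limit law of Corollary 2, with $\Lambda=\log(n/k^{1+d/4})$.*

*Proof.* Move each sample point outside $B(x_0,2r_0)$ to an independent uniform point of a fixed large ball disjoint from $B(x_0,2r_0)$. The new sample is i.i.d. from a density $g$ that equals $f$ on $B(x_0,2r_0)$ and is at most $f_0/e$ elsewhere. So $g$ satisfies Assumption 1, and in case (b) it satisfies the hypotheses of Corollary 2.

We show that $\tilde x$ is a k-NN mode of the new sample, except with probability $Ce^{-ck}$. Both parts then follow, since $\mathcal E(t)\le Ck$. We may assume $k$ is large. Let $U=B(x_0,r_0)$ and $b=\frac15\check C(r_0/4)^\beta$. Each of the following holds except with probability $Ce^{-ck}$.

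1. *Some sample point of $U$ has $f_k\ge f_0e^{-b}$.* This follows from (2) and (6), with $\lambda=f_0e^{-b/2}$, $\epsilon=b$, and $A$ a small fixed ball around $x_0$.

2. *All k-NN modes of the new sample lie in $B(x_0,r_0/5)$.* This is Theorem 2 for $g$, with ties broken in favor of the farthest point.

3. *No path in $G(f_0e^{-2b})$ joins $B(x_0,r_0/5)$ to $U^c$.*

To prove item 3 we use a Peierls argument. Define $r\asymp h$ by $k/(nv_dr^d)=f_0e^{-2b}$. Vertices of the graph have $r_k\le r$, and its edges have length at most $\alpha r$. Let $S=\{r_0/2\le\|x-x_0\|\le r_0\}$. For small $k/n$ we have $f\le f_0e^{-5b}$ on $S^{+r}$.

Use (2) with this $b$. Tile $\mathbb R^d$ by cubes $Q$ of side $\alpha r$, and call $Q$ open if $R(Q\cap S;\Pi^+)\le r$. By Lemma 2(b), a cube is open with probability at most $Cp(ke^{-2b})\le Ce^{-ck}$.

A path crossing $S$ yields a chain of $J=\lceil c/r\rceil$ distinct open cubes, each touching the next. There are at most $Cr^{-d}3^{dJ}\le C^J$ possible chains. Each contains at least $3^{-d}J$ cubes whose indices agree modulo 3, and the states of those cubes are independent. So a crossing has probability at most $(Ce^{-ck})^J\le Ce^{-ck}$.

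Now suppose items 1–3 hold. For $x\in U$, the quantity $\min\{r_k(x),r_0\}$ is the same in both samples. By items 1 and 2, the maximizers of $f_k$ on $X_{[n]}\cap U$ are therefore exactly the k-NN modes of the new sample. Let $\lambda^*\ge f_0e^{-b}$ be their common value.

For small $\zeta$ and $\tilde\epsilon$ we have $(1-\zeta)\lambda^*-\tilde\epsilon\ge f_0e^{-2b}$. By item 3, when the procedure reaches $\lambda^*$, the component of any such maximizer lies in $U$. Points selected earlier have $f_k>\lambda^*$, so they lie outside $U$. The procedure therefore selects a maximizer of $f_k$ on $X_{[n]}\cap U$, and $\tilde x$ is one. □

## References

[1] S. Dasgupta and S. Kpotufe. Optimal rates for k-NN density and mode estimation. In *Advances in Neural Information Processing Systems*, 2014.

[2] D. O. Loftsgaarden and C. P. Quesenberry. A nonparametric estimate of a multivariate density function. *Annals of Mathematical Statistics*, 36:1049–1051, 1965.

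[3] L. Devroye and T. J. Wagner. The strong uniform consistency of nearest neighbor density estimates. *Annals of Statistics*, 5:536–540, 1977.

[4] M. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.

[5] J. Otsuka. Limit distributions of the threshold radius for the maximum degree and the associated point configurations in random geometric graphs. arXiv:2604.24624, 2026.

[6] J. Otsuka. Maximum degree for random geometric graphs in the connectivity regime and beyond. arXiv:2610.15624, 2026.

[7] H. Chernoff. Estimation of the mode. *Annals of the Institute of Statistical Mathematics*, 16:31–41, 1964.

[8] J. H. Venter. On estimation of the mode. *Annals of Mathematical Statistics*, 38:1446–1455, 1967.

[9] T. W. Sager. Estimation of a multivariate mode. *Annals of Statistics*, 6:802–812, 1978.

[10] A. B. Tsybakov. Recursive estimation of the mode of a multivariate distribution. *Problemy Peredachi Informatsii*, 26:38–45, 1990.

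[11] E. Arias-Castro, W. Qiao, and L. Zheng. Estimation of the global mode of a density: Minimaxity, adaptation, and computational complexity. *Electronic Journal of Statistics*, 16:2774–2795, 2022.

[12] H. Jiang and S. Kpotufe. Modal-set estimation with an application to clustering. In *AISTATS*, 2017.

[13] K. Sinha and C. Tosh. Optimal rates for density and mode estimation with expand-and-sparsify representations. arXiv:2602.06175, 2026.

[14] H. Henneuse. Persistence-based modes inference. arXiv:2407.15449, 2024.

[15] U. Grenander. Some direct estimates of the mode. *Annals of Mathematical Statistics*, 36:131–138, 1965.

[16] Minimum-spacing midpoints and their application to mode estimation. arXiv:2612.18415, 2026.

[17] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[18] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
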